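# The price of releasing the projection: linear-oracle complexity of minimum-norm fixed point and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of the unit ball of a Hilbert space. We seek the point of least norm that is fixed by a nonexpansive mapping $S:C\to C$ and solves a monotone equilibrium problem with a firmly nonexpansive operator $A$. Projections and resolvents are replaced by a linear oracle, which is linear minimization over $C$ when the bifunction vanishes. The mappings $S$ and $A$ may be evaluated only at points known to lie in $C$. The accuracy $\varepsilon$ refers to the two residuals and to the squared norm.

We prove that in infinite dimensions the worst-case number of oracle calls has exact order $\varepsilon^{-4}$, and exact order $\varepsilon^{-3}$ when $S$ is the identity. These lower bounds hold for randomized methods with any finite number of evaluations. For the minimum-norm fixed point of $S$ alone, the order is $\varepsilon^{-3}$ up to logarithmic factors, among methods with polynomially many evaluations. In contrast, $O(\varepsilon^{-2}\log(1/\varepsilon))$ calls suffice if $S$ and $A$ are completely known on the whole space. Our algorithms yield sequences that converge strongly to the minimum-norm solution.

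**MSC:** 47H09; 47J25; 65K15; 90C60

**Keywords:** minimum-norm solution; nonexpansive mapping; equilibrium problem; linear minimization oracle; lower bound

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $S:C\to C$ be nonexpansive. This paper is about the cost of computing, without projections, the point $x^*$ defined by

$$x^*\in\Gamma:=\operatorname{Fix}(S)\cap EPA,\qquad \|x^*\|=\min_{x\in\Gamma}\|x\|. \tag{1.1}$$

Here $EPA$ consists of the points $z\in C$ satisfying

$$F(z,y)+\langle Az,y-z\rangle\ge0,\qquad\forall y\in C, \tag{1.2}$$

where $F$ is a monotone bifunction and $A:C\to H$ is inverse strongly monotone. There are two reasons to ask what this costs.

**Reason 1** If $0\in C$, Halpern's iteration $x_{n+1}=(1-\alpha_n)Sx_n$ [1] finds the minimum-norm fixed point with no access to $C$. If $0\notin C$, shrinking can take the iterate out of the domain of $S$. The usual remedy is to project back at every step, as in Yao and Liou [2], and this may be the most expensive part of the computation.

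**Reason 2** Minimizing a linear function over $C$ is often much cheaper than projecting. The Frank–Wolfe method [3] computes one projection onto a bounded set within distance $\varepsilon$ by $O(\varepsilon^{-2})$ linear minimizations, and this order is sharp [4, 5]. One may hope that the successive projections of an iteration can share this work.

Yao, Liou and Kang [6] moved the shrinking factor inside the resolvent $T_r$ of $F$. They proved, for suitable parameters, that

$$x_{n+1}=\mu Sx_n+(1-\mu)T_r\bigl((1-\alpha_n)x_n-rAx_n\bigr) \tag{1.3}$$

converges strongly to $x^*$. Other substitutes for the projection use boundary points [7, 8] or separating half-spaces [9].

Among methods based on linear minimization, Lan and Zhou [10] treat smooth convex minimization, while Juditsky and Nemirovski [11] and Hough [12] treat monotone variational inequalities. For nonsmooth convex minimization, $O(\varepsilon^{-2})$ calls suffice when subgradients are available outside $C$ [13, 14]. The lower bounds of [4, 5] do not exceed the cost of one projection. Recently, Weibel, Gaillard, Koolen and Taylor [15], Sinha [16] and Aggarwal [17] proved sharp lower bounds for online learning with linear minimization, where the loss changes from round to round.

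**Remark 1.1** When $F=0$, the resolvent $T_r$ is the metric projection $P_C$. So (1.3) does not settle how cheaply (1.1) can be solved when neither projections nor resolvents are available.

We answer this question for the linear oracle. Assume that $C$ lies in the unit ball, that $A$ is scaled to be firmly nonexpansive, and that $\Gamma\ne\emptyset$. We ask for a point of $C$ whose two residuals are at most $\varepsilon$ and whose squared norm is at most $\|x^*\|^2+\varepsilon$. Methods may be randomized, but they evaluate $S$ and $A$ only at points known to lie in $C$. For infinite-dimensional $H$ and small $\varepsilon$, the numbers of oracle calls are as follows.

| Problem | Sufficient | Necessary, already for $F=0$ |
|---|---|---|
| (1.1) | $O(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-4})$ |
| $S=I$ | $O(\varepsilon^{-3})$ | $\Omega(\varepsilon^{-3})$ |
| $F=0$, $A=0$ | $O(\varepsilon^{-3})$ | $\Omega\bigl(\varepsilon^{-3}/[\ln(Q+2)\ln(1/\varepsilon)]^2\bigr)$ |

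The first two lower bounds allow any finite number of evaluations. The third allows $Q\le\exp(\varepsilon^{-1/2})$ evaluations. The upper bounds come from approximating resolvents one at a time, so the hope in Reason 2 fails, although the data are fixed and Lipschitz continuous. The cause is the restricted domain: if $S$ and $A$ are completely known on $H$, the whole problem costs as much as one projection, up to a logarithm (Theorem 3.9).

Our lower bounds use several earlier ideas. Revealing coordinates one at a time goes back to Nemirovski and Yudin [18]. Oracle answers that carry a new orthogonal component appear in [4, 5, 15], and randomly placed coordinates in [19]. The main task here is to conceal the remaining coordinates with a single nonexpansive mapping. For $A$ we use a product of reflections. The case of $S$ is harder, since every value of $S$ is a new point of $C$ at which $S$ can be evaluated again. There we use the resolvent of a bifunction built from running maxima.

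## 2 Preliminaries

A mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. It is *firmly nonexpansive* if this holds with $\alpha=1$. Bifunctions $F:C\times C\to\mathbb R$ satisfy the usual conditions:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

Replacing $(F,A)$ by $(rF,rA)$ with $0<r\le\alpha$ preserves $EPA$, turns $T_r$ into $T_1$, and makes $A$ firmly nonexpansive. We use this normalization and write $T=T_1$.

**Lemma 2.1** ([20]) *Let $C$ be nonempty, closed and convex, and let $F$ satisfy (H1)–(H4). For each $w\in H$ there is exactly one $Tw\in C$ with*
$$F(Tw,y)+\langle y-Tw,Tw-w\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $T$ is firmly nonexpansive.*

**Lemma 2.2** (see [21])

(i) *$A$ is firmly nonexpansive if and only if $I-2A$ is nonexpansive. In that case $I-\lambda A$ is nonexpansive for $0\le\lambda\le2$. Metric projections are firmly nonexpansive.*

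(ii) *If $S$ is a nonexpansive self-mapping of a nonempty closed convex set, then $\operatorname{Fix}(S)$ is closed and convex and $I-S$ is demiclosed. If the set is bounded, then $\operatorname{Fix}(S)\ne\emptyset$.*

Write $(v,g)\in\mathcal G$ if $v\in C$ and $F(v,y)+\langle g,y-v\rangle\ge0$ for all $y\in C$. Thus $(Tw,Tw-w)\in\mathcal G$, and $(x,Ax)\in\mathcal G$ for $x\in EPA$. By (H2),

$$\langle v-v',g-g'\rangle\le0\qquad\text{for }(v,g),(v',g')\in\mathcal G. \tag{2.1}$$

A *linear oracle* is a mapping $\mathcal O:H\to C$ with $(\mathcal O(g),g)\in\mathcal G$. One exists when $C$ is bounded, since any fixed point of $v\mapsto T(v-g)$ will do. For $F=0$ it minimizes $\langle g,\cdot\rangle$ over $C$. For general $F$ it is a stronger oracle, but all our lower bounds have $F=0$.

Put $\operatorname{res}(x)=\|x-T(x-Ax)\|$, which vanishes exactly on $EPA$. A point $x\in C$ is an *$\varepsilon$-solution* if

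$$\|x-Sx\|\le\varepsilon,\qquad \operatorname{res}(x)\le\varepsilon,\qquad \|x\|^2\le\|x^*\|^2+\varepsilon. \tag{2.2}$$

A deterministic method receives a point $x_0\in C$. It makes finitely many adaptive calls to $\mathcal O$, at arbitrary vectors of $H$, and finitely many evaluations of $S$ and $A$. It then outputs a point. The method is *admissible* if each evaluation point, and the output, lies in the convex hull of $x_0$, the previous oracle answers and the previous values of $S$. A randomized admissible method is a mixture of deterministic ones.

Admissibility is forced on a method that respects the domain, as the next lemma shows (compare [17, Lemma 4.6]).

**Lemma 2.3** *Let $F=0$. Suppose that a deterministic method never evaluates or outputs a point outside $C$, whatever the data and whether or not $\Gamma$ is empty. Then it is admissible.*

*Proof* Let $C'$ be the current convex hull. By induction it contains the previous evaluation points. The data $(C',P_{C'}S|_{C'},A|_{C'})$ have an oracle that produces the same history. Hence the next evaluation point, or the output, lies in $C'$. □

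## 3 Main results

Throughout this section, an *instance* consists of the following:

1. a nonempty closed convex subset $C$ of the unit ball of $H$, and a point $x_0\in C$;
2. a nonexpansive $S:C\to C$ and a firmly nonexpansive $A:C\to H$;
3. a bifunction $F$ satisfying (H1)–(H4), with a linear oracle.

We always require $\Gamma\ne\emptyset$.

We begin by approximating the resolvent with an averaged conditional gradient loop (compare [22]). Given $z\in H$, $u_0\in C$ and $\eta>0$, put $M=\lceil16/\eta\rceil$ and compute

$$v_k=\mathcal O(u_{k-1}-z),\qquad u_k=u_{k-1}+\frac2{k+1}(v_k-u_{k-1}),\qquad 1\le k\le M. \tag{3.1}$$

Let $c_k=k(k+1)/2$ and $\bar u=c_M^{-1}\sum_{k=1}^Mku_{k-1}$.

**Proposition 3.1** *For every $w\in H$,*
$$\|\bar u-Tw\|^2+\|(z-u_M)-(w-Tw)\|^2\le\|z-w\|^2+\eta. \tag{3.2}$$
*In particular, $\|u_M-Tz\|\le\sqrt\eta$.*

*Proof* Put $p=Tw$, $y=z-w$ and $\delta_k=\|u_k-p-y\|^2$. By (2.1), $\langle v_k-p,u_{k-1}-p-y\rangle\le0$. Since $\|v_k-u_{k-1}\|\le2$ and $k^2/c_k\le2$,

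$$\begin{aligned}
c_k\delta_k&\le c_k\delta_{k-1}-2k\langle u_{k-1}-p-y,u_{k-1}-p\rangle+8\\
&=c_{k-1}\delta_{k-1}-k\|u_{k-1}-p\|^2+k\|y\|^2+8.
\end{aligned}$$

Sum over $k$, divide by $c_M$, and use convexity of the squared norm. This gives (3.2), because $8M/c_M\le\eta$. For the last assertion take $w=z$. □

A *$(\lambda,\eta)$-step* from $x\in C$ runs (3.1) with $u_0=x$ and $z=(1-\lambda)x-Ax$, and returns $x^+=\bar u$.

Set $p_0=x^*$. For $0<t\le1/2$, let $p_t$ be the fixed point of the $(1-t)$-contraction $x\mapsto T((1-t)x-Ax)$. Applying (2.1) to $(p_t,Ap_t+tp_t)$ and $(x^*,Ax^*)$ gives $\langle p_t,p_t-x^*\rangle\le0$. Hence $\|p_t\|\le\|x^*\|$.

**Proposition 3.2** *Let $0\le t\le h\le1/2$, $t\le\lambda\le2h$ and $\eta\ge h^2>0$. A $(\lambda,\eta)$-step satisfies*
$$\|x^+-p_t\|^2\le(1-2t)\|x-p_t\|^2-(\lambda-t)\bigl(\|x\|^2-\|x^*\|^2\bigr)-\tfrac18\operatorname{res}(x)^2+40\eta. \tag{3.3}$$

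*Proof* Write $p=p_t$, $y=x-u_M$, $b=Ax-Ap$ and $b'=\lambda x-tp$. Taking $w=(1-t)p-Ap$ in (3.2) gives

$$\|x^+-p\|^2\le\|x-p\|^2-2\langle x-p,b+b'\rangle+2\langle y,b+b'\rangle-\|y\|^2+\eta.$$

We have $\langle x-p,b\rangle\ge\|b\|^2$ and $2\langle y,b\rangle\le2\|b\|^2+\|y\|^2/2$. Since $\|b'\|\le3h$, we also have $2\langle y,b'\rangle\le\|y\|^2/4+36\eta$. Therefore

$$\|x^+-p\|^2\le\|x-p\|^2-2\langle x-p,b'\rangle-\tfrac14\|y\|^2+37\eta.$$

Moreover,

$$2\langle x-p,b'\rangle\ge2t\|x-p\|^2+(\lambda-t)(\|x\|^2-\|p\|^2).$$

Finally, $\operatorname{res}(x)\le\|y\|+\sqrt\eta+\lambda\le\|y\|+3\sqrt\eta$, so $\|y\|^2/4\ge\operatorname{res}(x)^2/8-9\eta/4$. Together with $\|p\|\le\|x^*\|$, these estimates give (3.3). □

The following algorithm combines the step of (1.3) with a switching rule of Polyak's type [23].

**Algorithm 3.3** Given $0<\varepsilon\le1/2$, put $h=\varepsilon/50$ and start at $x_0$.

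*Initialization.* In general, set $t=0$ and $n_0=\lceil1/(2h^2)\rceil$. For problems with $S=I$, instead set $t=h$ and $n_0=\lceil5/h\rceil$, and first take an $(h,h(1-h)^k)$-step for each $k=0,1,\dots$ such that $(1-h)^k>h$.

*Main loop.* Repeat the following $n_0$ times. At the current point $x$, use Proposition 3.1 to compute a number $\hat r$ with $|\hat r-\operatorname{res}(x)|\le h$. Then:

- (a) if $\|x-Sx\|>21h$, move to $(x+Sx)/2$;
- (b) otherwise, if $\hat r>21h$, take a $(t,h^2)$-step;
- (c) otherwise, record $x$ and take a $(t+h,h^2)$-step.

Output a recorded point of least norm.

**Theorem 3.4** *Algorithm 3.3 is admissible and outputs an $\varepsilon$-solution of every instance.*

(i) *It uses $O(\varepsilon^{-4})$ oracle calls and $O(\varepsilon^{-2})$ evaluations.*

(ii) *For $S=I$ it uses $O(\varepsilon^{-3})$ oracle calls and $O(\varepsilon^{-1}\ln(1/\varepsilon))$ evaluations. The same bounds can be attained for arbitrary $S$ when $F=0$ and $A=0$.*

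(iii) *The outputs for $\varepsilon=2^{-j}$ converge strongly to $x^*$ as $j\to\infty$.*

*Proof* All points are formed by convex combinations, so the algorithm is admissible. A recorded point has both residuals at most $22h$.

Suppose that no recorded point satisfies $\|x\|^2\le\|x^*\|^2+50h$. Then each pass of the main loop decreases $\|x-p_t\|^2$ by at least $10h^2$. In cases (b) and (c) this follows from (3.3). Case (a) occurs only when $t=0$, and the decrease is then at least $\|x-Sx\|^2/4$.

For $t=0$ this is impossible, since $\|x_0-p_0\|^2\le4<10h^2n_0$.

For $t=h$, induction with (3.3) shows that $\|x-p_t\|^2\le40(1-h)^k$ after $k$ initial steps. The main loop therefore starts with $\|x-p_t\|^2\le40h<10h^2n_0$, which is again impossible. Thus the output is an $\varepsilon$-solution.

Each pass uses at most $2\lceil16/h^2\rceil$ calls. There are $O(h^{-1}\ln(1/h))$ initial steps, and summing a geometric series shows that they use $O(h^{-3})$ calls. This proves (i) and the first part of (ii).

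If $F=0$ and $A=0$, apply that part with accuracy $\varepsilon/2$ to $S'=I$ and $A'=(I-S)/2$. The new residual is $\|x-Sx\|/2$, and the new solution set is $\operatorname{Fix}(S)$.

For (iii), the mapping $T(I-A)$ is nonexpansive. By Lemma 2.2, every weak cluster point of the outputs lies in $\Gamma$. By (2.2) it has norm at most $\|x^*\|$, so it equals $x^*$. Weak convergence and the norm bound in (2.2) give strong convergence. □

We now turn to the lower bounds, which all use one family of sets. Let $0<a\le1/8$ and $\kappa\in\{0,1\}$, and let $m,L,n$ be positive integers with

$$mLa^2\le\tfrac1{16},\qquad nLa^2\le\tfrac1{16}. \tag{3.4}$$

A point of $\mathbb R^d$, where $d=1+mL(n+1)$, has a first coordinate followed by $mL$ blocks $(\xi_j,w_j)\in\mathbb R\times\mathbb R^n$. The blocks with $(i-1)L<j\le iL$ form *stage* $i$. Let $e$ be the first unit vector, and put

$$s(x)=\langle x,e\rangle-\tfrac12,\qquad \sigma_j(x)=\xi_j-\frac{\|w_j\|_1}{\sqrt n}.$$

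Let $X$ be the convex cone on which $w_j\ge0$ and $\sigma_j\ge0$ for all $j$. Each $\sigma_j$ is linear on $X$.

Let $U_i$ consist of the points $x\in X$ with $\langle x,e\rangle=0$ such that every $\xi_j\le a$, $w_j=0$ outside stage $i$, and $\xi_j=0$ after stage $i$. Define

$$V=\Bigl\{x\in X:\ 0\le\langle x,e\rangle\le a,\ \sum_j\xi_j\le\kappa\langle x,e\rangle\Bigr\},\qquad K=\frac e2+\operatorname{conv}\bigcup_{i=1}^mU_i+V.$$

The set $K$ is compact and convex. By (3.4), its points satisfy $0\le s\le a$, $\|\xi\|\le3/8$ and $\|w\|\le1/2$. Their squared norm is therefore below $15/16$. If $\kappa=0$, then $V=[0,a]e$.

The point $x^\circ$ with $s=0$, all $\xi_j=a$ and all $w_j=0$ belongs to $K$, and

$$\|x^\circ\|^2=\tfrac14+mLa^2. \tag{3.5}$$

Write $q\in\{1,\dots,mn\}$ as $q=(i-1)n+k$ with $1\le k\le n$, and call $i$ the stage of $q$. For $q=0$ take $i=1$ and $k=0$. Let $E_q$ be the coordinate subspace spanned by $e$, all blocks before stage $i$, and the coordinates $\xi_j,w_{j,1},\dots,w_{j,k}$ for $j$ in stage $i$. Put

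$$D_q=\{x\in K\cap E_q:\ \sigma_j(x)=0\text{ for all }j\text{ in stage }i\}.$$

The sets $D_q$ are compact and convex, increase with $q$, and contain $e/2$. Moreover,

$$\min_{x\in D_q}\langle y,x\rangle=\min_{x\in K}\langle y,x\rangle\qquad\text{for }q\ge1,\ y\in E_{q-1}. \tag{3.6}$$

To see this, consider the following linear map. It first erases the coordinates outside $E_{q-1}$. It then sets $w_{j,k}=\sqrt n\,\xi_j-\sum_{k'<k}w_{j,k'}$ for each $j$ in stage $i$. This map fixes $e$, and it fixes $U_{i'}$ for $i'<i$. It sends $U_{i'}$ into $U_i$ for $i'\ge i$, and $V$ into $V$. Hence it sends $K$ into $D_q$ without changing the coordinates in $E_{q-1}$, which proves (3.6).

Given $S:K\to K$, a *chain* is a finite sequence that starts at $e/2$ and whose later terms are of two kinds. The $q$th *oracle term* is any point of $D_q$. An *evaluation term* is $Su$, where $u$ lies in the convex hull of the earlier terms.

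The next proposition reduces arbitrary randomized methods to chains.

**Proposition 3.5** *Let $H$ be infinite-dimensional, $1\le N\le mn$ and $Q\in\{0,1,\dots,\infty\}$. Let $S:K\to K$ be nonexpansive and $A:K\to\mathbb R^d$ firmly nonexpansive, with $Sx^\circ=x^\circ$ and $Ax^\circ=0$. Assume the following condition.*

(C) *If $u$ is in the convex hull of a chain with $q\le N$ oracle terms and at most $Q$ evaluation terms, then $Su,Au\in E_q$.*

*Consider any admissible method with at most $N$ oracle calls and $Q$ evaluations. There are a linear isometric embedding $\iota:\mathbb R^d\to H$ and an instance with $F=0$ and mappings $\iota S\iota^*$, $\iota A\iota^*$ such that:*

(i) *$\iota x^\circ\in\Gamma$;*

(ii) *with probability greater than $1/2$, the output $x$ has $\iota^*x$ in the convex hull of a chain as in (C);*

(iii) *if $\kappa=0$, then $C$ is the orthogonal product of $[\frac12,\frac12+a]\,\iota e$ and another convex set.*

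*If $S=I$, the identity of $C$ may be used in place of $\iota S\iota^*$.*

*Proof* Order the coordinates so that $E_q$ is spanned by the first $d_q$ of them. Put $b=64N^2d$, choose an integer $W>d+2Nbd$, and fix orthonormal vectors $e_1,\dots,e_W$ in $H$.

For an injection $\pi:\{1,\dots,d\}\to\{1,\dots,W\}$, let $\iota x=\sum_jx_je_{\pi(j)}$, and let $J$ be the set of unused indices. Define

$$\Delta=\Bigl\{\sum_{j\in J}z_je_j:\ |z_j|\le b^{-1/2},\ \sum_j|z_j|\le b^{1/2}\Bigr\}.$$

This set lies in the unit ball. Put $K_q=D_q$ for $q\le N$, $K_{N+1}=K$ and $\beta_q=(N+1-q)/(4N)$. Let

$$C=\operatorname{conv}\bigcup_{q=1}^{N+1}(\iota K_q+\beta_q\Delta),\qquad x_0=\iota e/2.$$

Then $C$ is a compact subset of the unit ball, $\iota K\subset C$ and $\iota^*C=K$. The lifted mappings have the required properties, and (i) holds. When $\kappa=0$, every $K_q$ is a product with the same interval, which gives (iii).

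*The oracle.* For $g\in H$, order the indices by decreasing $|\langle g,e_j\rangle|$, breaking ties by index. Let $z(g)$ have entries $-b^{-1/2}\operatorname{sign}\langle g,e_j\rangle$ at the first $b$ indices of $J$, and zero entries elsewhere. Then $z(g)$ minimizes $\langle g,\cdot\rangle$ on $\Delta$.

Write $\gamma(g)=-\langle g,z(g)\rangle$ and $\ell_q(y)=\min_{K_q}\langle y,\cdot\rangle$. The oracle selects the least $q$ that minimizes $\ell_q(\iota^*g)-\beta_q\gamma(g)$. It returns $\iota v+\beta_qz(g)$, where $v\in K_q$ attains $\ell_q(\iota^*g)$. The point $v$ is chosen by a fixed rule which, for $q\le N$, uses only the $E_q$-coordinates of $\iota^*g$. This is an exact linear minimization oracle for $C$.

*Regular queries.* Call the $q$th query $g$ *regular* if the first $b$ indices outside $\pi(\{1,\dots,d_{q-1}\})$ all belong to $J$. In that case every coordinate of $y=\iota^*g$ outside $E_{q-1}$ has modulus at most $\gamma(g)/\sqrt b$. Hence $\operatorname{dist}(y,E_{q-1})\le\gamma(g)/(8N)$. By (3.6), for $q'>q$,

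$$\ell_q(y)\le \ell_{N+1}(y)+\frac{\gamma(g)}{4N}\le \ell_{q'}(y)+(\beta_q-\beta_{q'})\gamma(g).$$

So the oracle selects an index at most $q$. Its answer has $\iota^*$-image in $D_q$ and is determined by $g$ and $\pi(1),\dots,\pi(d_q)$.

As long as the queries are regular, the $\iota^*$-images of the known points form a chain. By (C), after $q$ calls they lie in $E_q$. The values returned by evaluations are then also determined by the evaluation points and $\pi(1),\dots,\pi(d_q)$.

*Probability.* Fix the random choices of the method, and draw $\pi$ uniformly. Consider two injections that agree on $\{1,\dots,d_{q-1}\}$ and both make the first $q-1$ queries regular. By induction they produce the same history, and hence the same $q$th query.

Given $\pi(1),\dots,\pi(d_{q-1})$, the $q$th query can therefore be the first irregular one only if a remaining value of $\pi$ falls in one prescribed set of $b$ indices. This has probability at most $bd/(W-d)$. Thus all queries are regular with probability at least $1-Nbd/(W-d)>1/2$.

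Averaging over the choices of the method yields a fixed $\pi$ for which (ii) holds. Finally, evaluations of the identity give no information and no new points, which proves the last assertion. □

We can now show that the oracle bounds in Theorem 3.4 are optimal for the general problem and for $S=I$.

**Theorem 3.6** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for infinite-dimensional $H$ and $0<\varepsilon<\varepsilon_0$. Consider an admissible method, possibly randomized, with at most $N$ oracle calls and any finite number of evaluations.*

(i) *If it finds an $\varepsilon$-solution with probability at least $1/2$ on every instance with $F=0$, then $N\ge c\varepsilon^{-4}$.*

(ii) *If it does so on every instance with $F=0$ and $S=I$, then $N\ge c\varepsilon^{-3}$.*

*Proof* Take $a=16\varepsilon$, $\kappa=0$, $L=1$ and $n=\lfloor1/(16a^2)\rfloor$. For (i), take $m=n$ and $Sx=x-s(x)e$. For (ii), take $m=\lfloor1/(8a)\rfloor$ and $S=I$. In both cases (3.4) holds. We show that $mn$ calls do not suffice.

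The function $f_j=(a-\sigma_j)/2$ is convex and $1$-Lipschitz, and depends only on block $j$. Define

$$G_j=\{x\in\mathbb R^d:f_j(x)\le s(x)\},\qquad R_j=2P_{G_j}-I,$$
$$R=R_m\cdots R_1,\qquad A=\tfrac12(I-R).$$

By Lemma 2.2, $A$ is firmly nonexpansive. Since $x^\circ$ lies in every $G_j$, we have $Ax^\circ=0$. Also $Sx^\circ=x^\circ$.

The reflection $R_j$ changes only $s$ and block $j$. A zero entry of $w_j$ stays zero, because $G_j$ is symmetric in that entry. We claim that

$$s(R_jx)\ge\max\{s(x),f_j(x)\}. \tag{3.7}$$

This is clear for $x\in G_j$. Otherwise $p=P_{G_j}x$ satisfies $f_j(p)=s(p)$ and $p=x+\lambda(e-\zeta)$, where $\lambda>0$ and $\zeta\in\partial f_j(p)$. Since $\|\zeta\|\le1$,

$$f_j(x)\le f_j(p)+\lambda=s(x)+2\lambda=s(R_jx),$$

which proves (3.7).

Both choices of $S$ preserve $D_q$. So the convex hull of a chain with $q$ oracle terms lies in $D_q$. Let $u\in D_q$, with $q$ in stage $i$. Then $f_j(u)=a/2$ for every $j\ge i$. By (3.7), $s\ge a/2$ once $R_i$ has been applied, so all later reflections act as the identity. Consequently

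$$Ru\in E_q,\qquad s(Ru)\ge a/2. \tag{3.8}$$

Thus (C) holds with $N=mn$ and $Q=\infty$.

Apply Proposition 3.5. With probability greater than $1/2$, the output $x$ has $u=\iota^*x$ in some $D_q$. Suppose that such an $x$ is an $\varepsilon$-solution.

In case (i), the first condition in (2.2) gives $s(u)\le\varepsilon$. In case (ii), the last condition and (3.5) give

$$\tfrac14+s(u)\le\|x\|^2\le\tfrac14+\tfrac a8+\varepsilon. \tag{3.9}$$

In either case $s(u)\le a/4$. By the product structure, $P_C$ acts on the coordinate $s$ by clipping it to $[0,a]$. Hence (3.8) gives

$$\operatorname{res}(x)\ge\tfrac12\bigl(\tfrac a2-s(u)\bigr)\ge\tfrac a8>\varepsilon.$$

This contradiction shows that the method fails with probability greater than $1/2$. □

For the fixed point problem alone, we need a mapping that keeps the later stages concealed even when its values are mixed with oracle answers and used again.

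Take $\kappa=1$, and let $\theta,\rho,\tau>0$. For $x\in\mathbb R^d$ and $1\le j\le mL$, define

$$h_j=a-j\theta-\sigma_j-s,\qquad \Phi_0=0,\qquad \Phi_j=\max\{0,h_1,\dots,h_j\},$$
$$\psi(v)=\rho\bigl(\exp(v/\tau)-1\bigr),\qquad \mu_j=\psi(\Phi_j)-\psi(\Phi_{j-1})\ge0.$$

Put

$$G(x,y)=\sum_j\mu_j(x)\bigl(h_j(y)-h_j(x)\bigr).$$

**Proposition 3.7** *The bifunction $G$ satisfies (H1)–(H4) on $\mathbb R^d$. Its resolvent $S$ maps $K$ into $K$ and fixes $x^\circ$. For $u\in K$, write $x=Su$, $\mu_j=\mu_j(x)$ and $\Lambda=\sum_j\mu_j=\psi(\Phi_{mL}(x))$. Then*
$$s(x)=s(u)+\Lambda,\qquad \xi_j(x)=\xi_j(u)+\mu_j,\qquad w_j(x)=\Bigl(w_j(u)-\frac{\mu_j}{\sqrt n}\Bigr)_+, \tag{3.10}$$
*where the last operation is entrywise. In particular, $0\le\Lambda\le a$ and $0\le\sigma_j(x)-\sigma_j(u)\le2\mu_j$.*

*Proof* The $h_j$ are convex and $G$ is continuous, so only (H2) needs proof. We always have $h_j\le\Phi_j$, with equality where $\mu_j>0$. Hence

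$$G(x,y)+G(y,x)\le-\sum_j\bigl(\mu_j(x)-\mu_j(y)\bigr)\bigl(\Phi_j(x)-\Phi_j(y)\bigr).$$

Put $\delta_j=\psi(\Phi_j(x))-\psi(\Phi_j(y))$. Then $\Phi_j(x)-\Phi_j(y)=k_j\delta_j$, where

$$k_j=\int_0^1(\psi^{-1})'\bigl(v\psi(\Phi_j(x))+(1-v)\psi(\Phi_j(y))\bigr)\,dv>0.$$

The numbers $k_j$ are nonincreasing in $j$, because $\psi^{-1}$ is concave and $\Phi_j$ is nondecreasing in $j$. Since $\delta_0=0$, summation by parts gives

$$\sum_jk_j(\delta_j-\delta_{j-1})\delta_j\ge\frac12\sum_jk_j(\delta_j^2-\delta_{j-1}^2)\ge0.$$

This proves (H2). By Lemma 2.1, $S$ exists and is nonexpansive. Since all $h_j(x^\circ)<0$, we have $G(x^\circ,\cdot)=0$ and $Sx^\circ=x^\circ$.

The resolvent inequality says that $u-x\in\partial(\sum_j\mu_jh_j)(x)$, with the coefficients $\mu_j$ held fixed. This function is separable in the coordinates, and solving coordinatewise gives (3.10). The bounds on $\sigma_j$ follow, so $\sigma_j(x)\ge0$. If $\Lambda>0$, then some $h_j(x)>0$, and hence $s(x)<a$. Thus $s(x)\le a$ in all cases, and $\Lambda\le a$.

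Finally, each $U_i$ and $V$ is preserved when the entries of $w$ are multiplied by factors in $[0,1]$. The increments $\mu_j$ of $\xi_j$ and $\Lambda$ of $s$ can be added to the $V$-component of $u$, because $\sum_j\mu_j=\Lambda$ and $s(x)\le a$. Hence $x\in K$. □

**Theorem 3.8** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for infinite-dimensional $H$, $0<\varepsilon<\varepsilon_0$ and integers $0\le Q\le\exp(\varepsilon^{-1/2})$. Suppose that an admissible method, possibly randomized, uses at most $N$ oracle calls and $Q$ evaluations. If it finds an $\varepsilon$-solution with probability at least $1/2$ on every instance with $F=0$ and $A=0$, then*
$$N\ge\frac{c\,\varepsilon^{-3}}{\bigl[\ln(Q+2)\ln(1/\varepsilon)\bigr]^2}.$$

*Proof* Use the mapping of Proposition 3.7 with

$$a=16\varepsilon,\qquad\theta=2a^2,\qquad\rho=\frac a{Q+1},\qquad\tau=\frac a{4\ln(Q+2)},$$
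$$L=1+\bigl\lceil64\ln(Q+2)\ln(2/a)\bigr\rceil,\qquad m=\Bigl\lfloor\frac1{8aL}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac1{16a^2L}\Bigr\rfloor.$$

For small $\varepsilon$, the bound on $Q$ gives $L\le1/(16a)$. Hence $m\ge2$, (3.4) holds, and $(m-1)n\ge1/(768a^3L^2)$. We show that $(m-1)n$ calls do not suffice.

Put $\omega=1+\tau/(8a)$. Since $\ln\omega\ge1/(64\ln(Q+2))$, we have $\omega^{L-1}\ge2/a$. For a stage $i\le m-1$, let $j_0=(i-1)L$ and define

$$Z_k(x)=\sum_{j>j_0+k}\sigma_j(x),\qquad B_i(x)=\max_{0\le k<L}\omega^kZ_k(x).$$

The function $B_i$ is convex and nonnegative on $K$.

We prove the following assertion by induction on the length of a chain. *Suppose that the chain has $q\le(m-1)n$ oracle terms, with $q$ in stage $i$, and $\nu\le Q+1$ evaluation terms. Then every $u$ in its convex hull satisfies*

$$u\in E_q,\qquad B_i(u)\le2s(u)+2\nu\rho. \tag{3.11}$$

These conditions define a convex subset of $K$, so it suffices to check the terms. The starting point and the oracle terms have $B_i=0$. When an oracle term begins a new stage, all earlier terms vanish in that stage and the later ones, so they too have $B_i=0$.

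It remains to treat $x=Su$, where $u$ satisfies (3.11) with $\nu\le Q$. In particular, $B_i(u)\le4a$. For $j'>j$ we have $h_{j'}(x)\le h_j(x)+\sigma_j(x)-\theta$, because $\sigma_{j'}(x)\ge0$. Hence

$$\Phi_{mL}(x)-\Phi_j(x)\le(\sigma_j(x)-\theta)_+.$$

Since $\psi$ is convex and $\psi'=(\psi+\rho)/\tau$, it follows that

$$\sum_{j'>j}\mu_{j'}\le\frac{\Lambda+\rho}{\tau}\bigl(\sigma_j(x)-\theta\bigr)_+. \tag{3.12}$$

Let the maximum $B=B_i(x)$ be attained at $k$. If $k=0$, Proposition 3.7 gives $B\le B_i(u)+2\Lambda$. If $k\ge1$, maximality gives

$$\sigma_{j_0+k}(x)=Z_{k-1}(x)-Z_k(x)\le(\omega-1)\omega^{-k}B.$$

By Proposition 3.7 and (3.12),

$$B\le B_i(u)+2\omega^k\sum_{j>j_0+k}\mu_j\le B_i(u)+\frac{\Lambda+\rho}{4a}B.$$

As $\Lambda+\rho\le2a$, this first yields $B\le8a$, and then $B\le B_i(u)+2(\Lambda+\rho)$. In both cases,

$$B_i(x)\le2s(x)+2(\nu+1)\rho\le4a.$$

For the last block of stage $i$ we obtain

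$$\sigma_{iL}(x)\le Z_{L-1}(x)\le4a\omega^{1-L}\le\theta.$$

By (3.12), $\mu_j=0$ for every $j>iL$. Now (3.10) shows that $x\in E_q$. This completes the induction and verifies (C) with $A=0$.

Apply Proposition 3.5. With probability greater than $1/2$, the $\iota^*$-image $u$ of the output lies in the convex hull of a chain as in (C). Suppose that this output is an $\varepsilon$-solution.

Since $mLa^2\le a/8$, the estimate (3.9) applies and gives $s(u)\le a/4$. The fixed point residual is at least $\Lambda$, so $\Lambda\le\varepsilon\le a/4$. The last block of $Su$ vanishes, and $mL\theta\le a/4$. Therefore

$$\Phi_{mL}(Su)\ge a-mL\theta-s(u)-\Lambda\ge a/4.$$

But then $\Lambda\ge\psi(a/4)=a$, a contradiction. □

Finally, we show that the restriction to $C$ is what makes the problem expensive. The proof uses a dual iteration in the spirit of [11, 14].

**Theorem 3.9** *Suppose that $S$ and $A$ are given on all of $H$, as a nonexpansive and a firmly nonexpansive mapping respectively. Suppose also that auxiliary problems involving $S$ and $A$, but neither $C$ nor $F$, can be solved exactly at no charge. Then, for $0<\varepsilon\le1/2$, an $\varepsilon$-solution can be found with $O(\varepsilon^{-2}\ln(1/\varepsilon))$ oracle calls.*

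*Proof* Write $g^*=Ax^*$. Let $Z$ be a nonempty closed convex subset of the unit ball. Suppose that $\|g_1-g^*\|\le\delta$, where $\delta\le2$ is a power of $2$. Put $\gamma=\delta^2/16$ and $M=64/\delta^2$. For $k=1,\dots,M$, choose $y_k\in Z$ with

$$\langle Ay_k-g_k,y-y_k\rangle\ge0,\qquad\forall y\in Z. \tag{3.13}$$

Such a point exists by Lemma 2.2, applied to $y\mapsto P_Z(y-Ay+g_k)$. Then set

$$v_k=\mathcal O(g_k),\qquad g_{k+1}=g_k+\gamma(v_k-y_k).$$

For $(p,b)\in\mathcal G$, (2.1) gives

$$\|g_{k+1}-b\|^2\le\|g_k-b\|^2-2\gamma\langle g_k-b,y_k-p\rangle+4\gamma^2. \tag{3.14}$$

Bars and $\operatorname{avg}$ will denote averages over $1\le k\le M$.

Suppose that $x^*\in Z$. By (3.13), $\langle g_k-g^*,y_k-x^*\rangle\ge\|Ay_k-g^*\|^2$. So (3.14) with $(p,b)=(x^*,g^*)$ yields

$$\|g_k-g^*\|^2\le2\delta^2,\qquad \operatorname{avg}\|Ay_k-g^*\|^2\le\frac{\delta^2}4,\qquad\|\bar v-\bar y\|=\frac{\|g_{M+1}-g_1\|}4\le\delta. \tag{3.15}$$

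Next take $p=T(\bar y-A\bar y)$ and $b=A\bar y+p-\bar y$. Put $\varrho=\|\bar y-p\|$ and $\chi=(\operatorname{avg}\|Ay_k-A\bar y\|^2)^{1/2}$. By (3.13), $\operatorname{avg}\langle g_k,y_k-\bar y\rangle\ge\chi^2$. By (3.15),

$$\|\bar g-A\bar y\|\le\chi+2\delta,\qquad\|g_1-b\|\le\varrho+\chi+2\delta.$$

Summing (3.14) therefore gives

$$\chi^2+\varrho^2-\varrho(\chi+2\delta)\le\tfrac18(\varrho+\chi+2\delta)^2+\tfrac18\delta^2.$$

Since $\chi^2+\varrho^2-\varrho\chi\ge(\varrho+\chi)^2/4$, we obtain $(\varrho+\chi)^2\le20\delta(\varrho+\chi)+5\delta^2$. Hence $\varrho\le21\delta$. The function $\operatorname{res}$ is $2$-Lipschitz, so $\operatorname{res}(\bar v)\le23\delta$.

We use this procedure in two ways.

First let $Z$ be the unit ball, $g_1=Ax_0$ and $\delta=2$. By (3.15), we may restart with $\operatorname{avg}Ay_k$ in place of $g_1$ and $\delta/2$ in place of $\delta$. After $O(\varepsilon^{-2})$ calls we reach $\varepsilon/50<\delta\le\varepsilon/25$. We now keep $g_1$ and $\delta$ fixed.

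Second, for $r\in\{0,\delta,2\delta,\dots,1\}$, let $Z=\{y\in H:Sy=y,\ \|y\|\le r\}$. Call $r$ *successful* if $Z\ne\emptyset$, $\|\bar v-\bar y\|\le\delta$, and an estimate of $\operatorname{res}(\bar v)$ with error at most $\delta$ does not exceed $24\delta$. By Proposition 3.1, each such test costs $O(\varepsilon^{-2})$ calls.

Every $r\ge\|x^*\|$ is successful. With $O(\ln(1/\varepsilon))$ tests, bisection finds a successful $r$ that is either zero or preceded by an unsuccessful value. Thus $r\le\|x^*\|+\delta$. The corresponding $\bar v\in C$ satisfies

$$\operatorname{res}(\bar v)\le25\delta,\qquad\|\bar v-S\bar v\|\le2\delta,\qquad\|\bar v\|^2\le\|x^*\|^2+4\delta.$$

It is therefore an $\varepsilon$-solution. □

**Remark 3.10** The lower bound in Theorem 3.6(ii) does not extend to gradient operators, such as the least-squares operator that motivates [6]. Let $F=0$, $S=I$ and $A=\nabla\varphi$ with $\varphi$ convex. The Frank–Wolfe method minimizes $\varphi+\frac\varepsilon2\|\cdot\|^2$ within $\varepsilon^2$ using $O(\varepsilon^{-2})$ calls [4]. Comparing values with $x^*$ gives $\|x\|^2\le\|x^*\|^2+2\varepsilon$. For $\varepsilon\le1/2$, the descent inequality for one projected gradient step gives $\operatorname{res}(x)\le3\varepsilon$.

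**Remark 3.11** The bounds concern the criterion (2.2), not the distance to $x^*$. The hard instances have finite but large dimension, so they do not exclude faster methods in a fixed dimension. The exact dependence on $Q$ in Theorem 3.8 is not determined here.
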